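\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Rn}{\mathcal{R}_n}
\newcommand{\Bn}{\mathcal{B}_n}
\newcommand{\PR}{\mathsf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ns}[1]{\lVert#1\rVert}
\DeclareMathOperator{\EE}{E}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{Exact order of the error when the volume of a Gaussian excursion
set is estimated by intrinsic Kriging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\rule{\textwidth}{.2pt}

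\noindent{\bf Abstract} --- Let a Gaussian process on $[0,1]^d$, whose
reproducing kernel Hilbert space is the Sobolev space of order
$\nu>d/2$, be predicted by intrinsic Kriging, and let the volume of its
excursion set be estimated by that of the predictor. The first part of
this paper determines the mean square error up to constant factors, for
all $\nu$ and $d$ and for every sufficiently dense design, however
irregular. The answer is a sum of two explicit integrals of the distance
to the design. The second part deduces the best rate attainable with $n$
points chosen in advance, logarithmic factors included. The method
converges faster than Monte Carlo if and only if $\nu>3d/4$; the earlier
sufficient condition was $\nu>3d/2$. Integrating the Kriging probability
of excursion instead is optimal in order on each such design, and beats
Monte Carlo for every $\nu>d/2$.

\noindent\rule{\textwidth}{.2pt}

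\section{Introduction}

Let $f$ be a real function on $\XX\subset\RR^d$, let $X$ be a random
input with law $\mu$, and let $u$ be a threshold. This paper is about
the accuracy with which
\begin{equation}
\mathcal{P}_u:=\PR\{f(X)\ge u\}
\end{equation}
can be recovered from $n$ values $f(x_1),\dots,f(x_n)$. This number is
the $\mu$-measure, written $\abs{A_u(f)}$ and called the volume, of
\begin{equation}
A_u(f):=\{x\in\XX: f(x)\ge u\}.
\end{equation}
In reliability studies it is a probability of failure, and each value of
$f$ costs one run of a simulator.

A common method treats $f$ as a path of a Gaussian process $\xi$,
computes the intrinsic Kriging predictor $\xi_n$ \citep{Mat73}, and
returns the \emph{plug-in} estimate $V_n:=\abs{A_u(\xi_n)}$ of
$V:=\abs{A_u(\xi)}$. With $\sigma_n^2$ the Kriging variance,
\citet[Theorem~1]{VP06} proved that
\begin{equation}\label{eq:old}
\EE\big[(\one_{\xi(x)\ge u}-\one_{\xi_n(x)\ge u})^2\big]
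=O\big(\sigma_n(x)\abs{\log\sigma_n(x)}^{1/2}\big).
\end{equation}
Suppose that the spectral density is of order $(1+\abs\omega^2)^{-\nu}$,
and put $s:=\nu-d/2$. On a lattice, integrating \eqref{eq:old} gives
$\EE(V-V_n)^2=O(n^{-s/d}\sqrt{\log n})$. They concluded that the method
beats Monte Carlo when $\nu>3d/2$.

The logarithm in \eqref{eq:old} is easy to remove. The main loss comes
from integrating a pointwise bound, which ignores the cancellation
between errors made at different points. In Section~\ref{sec:main} we
take this cancellation into account and obtain matching upper and lower
bounds on $\EE(V-V_n)^2$, design by design (Theorem~\ref{thm:main}).

The next question is how small the error can be made.
Section~\ref{sec:rates} shows that the best order with $n$ points is
\[
n^{-4s/d}+n^{-1-(2s-\min(s,1))/d},
\]
apart from logarithmic factors in borderline cases, which we determine.
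The exponent is two to four times the earlier one, and the exact
threshold for beating Monte Carlo is $\nu>3d/4$. The second term is
unavoidable for any estimator, while a standard correction of $V_n$
removes the first. Section~\ref{sec:example} illustrates the rates on
Mat\'ern covariances. As in \eqref{eq:old}, the observations are exact,
the covariance is known, and the points do not depend on the observed
values.

\section{Error of volume estimation by intrinsic Kriging}
\label{sec:main}

We make two assumptions.
\begin{itemize}
\item[(A1)] $\XX=[0,1]^d$, and the probability measure $\mu$ has a
density lying between two positive constants.
\item[(A2)] $\xi$ is a continuous Gaussian process. Its mean $m$ is an
unknown polynomial of degree at most $l$. The reproducing kernel Hilbert
space $(\HH,\ns\cdot)$ of its covariance $k$ is $H^\nu(\XX)$, with an
equivalent norm, and $s=\nu-d/2>0$.
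\end{itemize}
The spectral condition above implies the condition on $k$
\citep[Chapter~10]{Wen05}, but stationarity is not needed here. For a
design of distinct points $x_1,\dots,x_n\in\XX$, put
\[
\delta(x):=\min_i\abs{x-x_i},\qquad h_n:=\max_{\XX}\delta .
\]
The constants $c,C$ and those implied by $\lesssim,\gtrsim,\asymp$ may
depend on $d,k,l,\mu,m,u$. They never depend on $n$ or on the design.

\subsection{Monte Carlo and other earlier rates}

The proportion of exceedances among $n$ independent draws from $\mu$ has
mean square error $\EE[V(1-V)]/n\asymp1/n$. This is our benchmark.

When $d=1$, $V$ is an occupation time, and its approximation from
equally spaced observations is well studied. \citet{NO11} found the mean
square rate $n^{-3/2}$ for Brownian motion. \citet{Alt21} gives upper
bounds for Riemann sums of many processes, including fractional Brownian
motion, and lower bounds in the Brownian case. \citet{AL22} treat stable
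processes. For Kriging in several variables, \citet{Bec12} discuss both
the plug-in and the posterior mean estimators, and \citet{BBG19} prove
the consistency of sequential strategies. We know of no earlier sharp
rate for $V_n$ in this setting.

The closest work in method is that of \citet{KS24}. They showed that the
worst-case errors of two linear problems on Sobolev spaces, integration
and approximation, are equivalent to powers of norms of $\delta$, and
deduced that random points can be optimal. We borrow their use of cubes
adapted to the local spacing of the design.

\subsection{Estimation based on the predictor}

\subsubsection{Kriging preliminaries}

Let $\FF_n$ be generated by $\xi^{\rm obs}=(\xi(x_i))_{i\le n}$. Put
$K=(k(x_i,x_j))_{i,j}$, $k_x=(k(x,x_i))_i$ and
$I_nf(x)=k_x\tr K^{-1}(f(x_i))_i$. On $\HH$, the map $f\mapsto f-I_nf$
is the orthogonal projection onto the subspace $\HH_0$ of functions
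vanishing on the design. If $m$ were known, one would predict $\xi$ by
\[
\eta:=\EE[\xi\mid\FF_n]=m+I_n(\xi-m).
\]
The process $\xi-\eta$ is independent of $\FF_n$, and its covariance
$k_n$ is the reproducing kernel of $\HH_0$. Put $\tau(x)^2=k_n(x,x)$.
For matrices or kernels, $A\preceq A'$ means that $A'-A$ is positive
semidefinite.

The following lemma, proved in the Appendix, places $k_n$ between two
block-diagonal kernels. It spares us any estimate of the decay of $k_n$
away from the diagonal.

\begin{lem}\label{lem:cubes}
There is $h_0>0$ such that, if $h_n\le h_0$, then $\XX$ is a finite
union of cubes $Q$ with disjoint interiors and sides $\ell_Q$, having
the following properties.
\begin{enumerate}
\item[(i)] $\delta\lesssim\ell_Q$ on $Q$, and $\delta\gtrsim\ell_Q$ on a
cube $Q^*\subset Q$ of side $\asymp\ell_Q$.
\item[(ii)] $\sum_Q\ell_Q^{-2s}\sup_Qf^2\lesssim\ns f^2$ for
$f\in\HH_0$, and $\delta^s\lesssim\tau\lesssim\ell_Q^s$ on $Q$.
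\item[(iii)] Off the faces of the cubes, $k_n\preceq C\sum_Qk_Q$, where
$k_Q$ is continuous on $Q\times Q$, vanishes elsewhere, and satisfies
$\abs{k_Q}\lesssim\ell_Q^{2s}$.
\item[(iv)] $k_n\succeq c\sum_Q\psi_Q\otimes\psi_Q$, where $\psi_Q\ge0$
is smooth, is supported in $Q$, and equals $\ell_Q^s$ on $Q^*$.
\item[(v)] There is a subdesign, with a bounded number of points in the
interior of each cube, for which (ii) and (iii) hold with the same cubes
and constants.
\end{enumerate}
\end{lem}

In the rest of Section~\ref{sec:main} we assume $h_n\le h_0$. We shall
decrease $h_0$ finitely many times, in a way that depends only on
$d,k,l$. Write $\ell(x)=\ell_Q$ for $x\in Q$; the faces form a null set
and are ignored. By (i), $\ell(x)\lesssim h_n$.

Let $p$ be a vector of basis polynomials of degree at most $l$, so that
$m=\beta\tr p$. Let $P$ have columns $p(x_i)$, and put $G=PK^{-1}P\tr$
and $v=p-I_np$. Solving the intrinsic Kriging system gives
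\citep[see][]{CD99}
\[
\xi_n=I_n\xi+v\tr\widehat\beta,\qquad
\widehat\beta=G^{-1}PK^{-1}\xi^{\rm obs}.
\]
Thus $\xi_n-\eta=v\tr(\widehat\beta-\beta)$ is centered, with variance
$\varepsilon^2:=v\tr G^{-1}v$, and $\sigma_n^2=\tau^2+\varepsilon^2$.
For small $h_0$ and every vector $a$,
\[
a\tr Ga=\ns{I_n(a\tr p)}^2\gtrsim\max_i\,(a\tr p(x_i))^2\gtrsim\abs a^2 .
\]
The components of $v$ lie in $\HH_0$ and have bounded norms. By
Lemma~\ref{lem:cubes}(ii), therefore,
\begin{equation}\label{eq:eps}
\varepsilon\lesssim\tau,\qquad
\sum_Q\ell_Q^{-2s}\sup_Q\varepsilon^2\lesssim1 .
\end{equation}

We also need the two-point distributions. Put $L(t)=\log(e+1/t)$ and
\[
\rho(t):=\begin{cases}t^s,&s<1,\\ t\,L(t)^{1/2},&s=1,\\ t,&s>1,\end{cases}
\qquad\rho_{xy}:=\rho(\abs{x-y}).
\]
The function $\rho$ is increasing, $\rho(t)/t^{\min(s,1)}$ is
nonincreasing, and $t^s\lesssim\rho(t)$ on bounded intervals. Let
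$\Sigma$ and $S$ be the covariance matrices of $(\xi(x),\xi(y))$ and
$(\eta(x),\eta(y))$. Equivalence of norms in (A2) gives
$ck^\nu\preceq k\preceq Ck^\nu$, where $k^\nu$ is the Mat\'ern
covariance with spectral density $(1+\abs\omega^2)^{-\nu}$. This
covariance is positive, and $k^\nu(0)-k^\nu(x-y)\asymp\rho_{xy}^2$ on
$\XX^2$ \citep[Chapter~2]{Ste99}. Hence
\begin{equation}\label{eq:Sigma}
k(x,x)\asymp1,\qquad\det\Sigma\asymp\rho_{xy}^2 .
\end{equation}
Put $\bar\ell=\max(\ell(x),\ell(y))$. We have $0\preceq S\preceq\Sigma$,
and the entries of $\Sigma-S$ are $O(\bar\ell^{2s})$. So, for small
$h_0$ and a large constant $C_1$,
\begin{equation}\label{eq:S}
\var\eta(x)\asymp1,\qquad\det S\lesssim\rho_{xy}^2,\qquad
\det S\asymp\rho_{xy}^2\ \text{ if }\rho_{xy}\ge C_1\bar\ell^s .
\end{equation}
For bounded $a,b\ge0$, the matrix $S_{a,b}:=S+\diag(a,b)$ then satisfies
\begin{equation}\label{eq:Sab}
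\det S_{a,b}=\det S+aS_{22}+bS_{11}+ab\asymp\det S+a+b .
\end{equation}

\subsubsection{Two-sided bounds}

We begin with the error at one point. The letters $Z,Z'$ denote
independent standard normal variables, independent of $\xi$. Their
distribution function is $\Phi$, and $\Psi=1-\Phi$.

\begin{lem}\label{lem:gauss}
Let $j\in\{1,2\}$ and let $(Y_i,\Delta_i)_{i\le j}$ be jointly Gaussian.
Suppose that $(Y_i)$ has a nonsingular covariance matrix $\Gamma$, and
that $\Delta_i$ is centered with standard deviation $e_i$. Then, with an
absolute constant $C$,
\[
\PR\{\abs{Y_i-u}\le\abs{\Delta_i}\text{ for all }i\le j\}
\le C(\det\Gamma)^{-1/2}\textstyle\prod_ie_i .
\]
\end{lem}

\begin{proof}
Represent the variables by a standard normal vector
$U=(U',U'')\in\RR^j\times\RR^j$, with $Y=\EE Y+\Gamma^{1/2}U'$ and
$\Delta_i$ linear in $U$. Then $\abs{\Delta_i}\le e_i\abs U$. If the
event occurs and $a-1\le\abs U<a$, then $U$ lies in a fixed set of
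Lebesgue measure $(2a)^{2j}(\det\Gamma)^{-1/2}\prod_ie_i$, at a point
where its density is at most $e^{-(a-1)^2/2}$. Sum over the integers
$a\ge1$.
\end{proof}

\begin{prop}\label{prop:point}
For any Gaussian process with $\var\xi(x)>0$ and any unbiased linear
predictor, the left side of \eqref{eq:old} is at most
$C\sigma_n(x)/\sqrt{\var\xi(x)}$, with $C$ absolute. Under (A2), for
intrinsic Kriging with $h_n\le h_0$, it is $\asymp\sigma_n(x)$ uniformly
in $x$.
\end{prop}

\begin{proof}
The indicators differ only if $\abs{\xi(x)-u}\le\abs{\xi(x)-\xi_n(x)}$,
so Lemma~\ref{lem:gauss} gives the upper bound. Given $\FF_n$, any guess
of $\one_{\xi(x)\ge u}$ is wrong with probability at least
$\Psi(\abs{\eta(x)-u}/\tau(x))$. The expectation of this is at least
$\Psi(1)\PR\{\abs{\eta(x)-u}\le\tau(x)\}\gtrsim\tau(x)\gtrsim\sigma_n(x)$,
by \eqref{eq:S} and \eqref{eq:eps}.
\end{proof}

Nothing more can thus be gained pointwise. To describe the error on the
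volume, define
\[
R(t):=t^{2s}\int_0^t\frac{r^{d-1}\,dr}{\rho(r)+t^s}.
\]
This function is increasing. For $a\ge1$ and bounded $t$,
\begin{equation}\label{eq:Rprop}
R(at)\le a^{2s+d}R(t),\qquad R(t)\gtrsim t^{2s+d}/\rho(t),
\end{equation}
and evaluating the integral gives
\begin{equation}\label{eq:R}
R(t)\asymp\begin{cases}
t^{d+s},&s<1,\\
t^{d+1}L(t)^{-1/2},&s=1,\ d\ge2,\\
t^{2}L(t)^{-1/2}\log(1+L(t)),&s=1,\ d=1,\\
t^{2s+d-1},&s>1,\ d\ge2,\\
t^{2s}L(t),&s>1,\ d=1.
\end{cases}
\end{equation}
(For $s=1$, use $L(r)\ge L(t)$ on $(0,t]$ and $L(r)\le2L(t)$ on
$[t^2,t]$.) With each design we associate the two numbers
\[
\Rn:=\int_\XX R(\delta(x))\,dx,\qquad
\Bn:=\iint_{\XX^2}\frac{\delta(x)^{2s}\,\delta(y)^{2s}}
{\rho\big(\abs{x-y}+\delta(x)+\delta(y)\big)^3}\,dx\,dy .
\]
Let $V_n^*:=\EE[V\mid\FF_n]$. It has the least mean square error among
all functions of the observations, even those that use the true mean.

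\begin{thm}\label{thm:main}
Assume (A1) and (A2). There is $h_0>0$ such that, for every $n$ and
every design with $h_n\le h_0$,
\[
\EE\big[(\abs{A_u(\xi)}-\abs{A_u(\xi_n)})^2\big]\asymp\Rn+\Bn,
\qquad \EE\big[(V-V_n^*)^2\big]\asymp\Rn .
\]
\end{thm}

\begin{proof}
By Lemma~\ref{lem:cubes}(i) and \eqref{eq:Rprop},
\begin{equation}\label{eq:Rsum}
\Rn\asymp\sum_Q\ell_Q^dR(\ell_Q)=\int_\XX R(\ell(x))\,dx .
\end{equation}
We study in turn the three terms of
\begin{equation}\label{eq:split}
V-V_n=(V-V_n^*)+(\abs{A_u(\eta)}-V_n)+B,\qquad B:=V_n^*-\abs{A_u(\eta)}.
\end{equation}

\emph{Step 1: the error of $V_n^*$.}
For $x,y$ outside the design and $0\le t\le1$, let
\[
\Sigma_t:=(1-t)\Sigma+tS_{\tau(x)^2,\tau(y)^2}.
\]
This matrix has the same diagonal as $\Sigma$, and its off-diagonal
entry is $k(x,y)-tk_n(x,y)$. Consider the normal law with mean
$(m(x),m(y))$ and covariance $\Sigma_t$, and let $\gamma_t(x,y)$ be its
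density at $(u,u)$. The function $t\mapsto\det\Sigma_t$ is concave, so
\eqref{eq:Sigma} and \eqref{eq:Sab} give
$\det\Sigma_t\gtrsim(1-t)\rho_{xy}^2+t\tau(x)^2$. Hence
\begin{equation}\label{eq:gamma}
\gamma_t(x,y)\lesssim\frac{1}{\sqrt{t(1-t)}\,(\rho_{xy}+\tau(x))}.
\end{equation}

The mass that this law gives to $[u,\infty)^2$, integrated against
$\mu\otimes\mu$, is $\EE[V^2]$ at $t=0$ and $\EE[(V_n^*)^2]$ at $t=1$.
By the identity of \citet{Pla54}, the derivative of a bivariate normal
quadrant probability with respect to the off-diagonal covariance is the
density at the corner. Therefore
\begin{equation}\label{eq:plackett}
\EE(V-V_n^*)^2=\int_0^1\!\!\iint k_n(x,y)\gamma_t(x,y)\,d\mu(x)\,d\mu(y)\,dt .
\end{equation}
The integral converges absolutely, by \eqref{eq:gamma} and
$\abs{k_n(x,y)}\le\tau(x)\tau(y)$.

For $0<t<1$, the kernel $\gamma_t$ is positive semidefinite. Indeed,
$\gamma_t(x,y)=\EE[w(x)w(y)]$, where $w(x)$ is the centered normal
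density of variance $t\tau(x)^2$ evaluated at
$u-\eta(x)-\sqrt{1-t}\,(\xi-\eta)(x)$. By Schur's product theorem, the
inequalities (iii) and (iv) of Lemma~\ref{lem:cubes} survive
multiplication by $\gamma_t$. They may then be integrated against
$\mu\otimes\mu$, first over compact sets avoiding the design and the
faces, where all kernels are continuous, and then over $\XX^2$ by
exhaustion. This gives
\begin{equation}\label{eq:sandwich}
\sum_Q\ell_Q^{2s}\iint_{Q^*\times Q^*}\gamma_t
\ \lesssim\ \iint k_n\gamma_t\,d\mu\,d\mu
\ \lesssim\ \sum_Q\ell_Q^{2s}\iint_{Q\times Q}\gamma_t .
\end{equation}

For the lower bound, take $t\le1/2$ and distinct $x,y\in Q^*$, and put
$z=(m(x)-u,m(y)-u)\tr$. Since $\Sigma_t\succeq\Sigma/2$, the minimum
norm property of kernel interpolation gives
$z\tr\Sigma_t^{-1}z\le2z\tr\Sigma^{-1}z\le2\ns{m-u}^2$. Also
$\det\Sigma_t\lesssim\rho_{xy}^2+\ell_Q^{2s}$. Thus
$\gamma_t\gtrsim(\rho_{xy}+\ell_Q^s)^{-1}$, and the left side of
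\eqref{eq:sandwich} is $\gtrsim\sum_Q\ell_Q^dR(\ell_Q)$. For $t>1/2$ it
is nonnegative. Hence $\EE(V-V_n^*)^2\gtrsim\Rn$.

For the upper bound it suffices, by \eqref{eq:gamma}, to show for each
$Q$ that
\begin{equation}\label{eq:local}
\ell_Q^{2s}\iint_{Q\times Q}\frac{dx\,dy}{\rho_{xy}+\tau(x)}
\lesssim\ell_Q^dR(\ell_Q).
\end{equation}
If $s<1$ or $d\ge2$, drop $\tau$. The left side is then
$\lesssim\ell_Q^{2s+2d}/\rho(\ell_Q)$, and \eqref{eq:Rprop} applies.

If $d=1$ and $s\ge1$, first replace the design by the subdesign of
Lemma~\ref{lem:cubes}(v). This can only increase $\EE(V-V_n^*)^2$, and
the reduction to \eqref{eq:local} remains valid. With
$\theta=\rho(\ell_Q)/\ell_Q$ we have $\rho(r)\ge\theta r$ on
$[0,\ell_Q]$, so
\[
\int_Q\frac{dy}{\rho_{xy}+\tau(x)}\le
\frac2\theta\Big(\log(1+\theta\ell_Q^{1-s})
+\log_+\frac{\ell_Q^s}{\tau(x)}\Big).
\]
On $Q$ we now have $\tau(x)\gtrsim\operatorname{dist}(x,E_Q)^s$, where
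$E_Q$ consists of the endpoints of $Q$ and a bounded number of other
points. The last logarithm therefore has bounded average over $Q$, and
\eqref{eq:local} follows from \eqref{eq:R}. This proves
$\EE(V-V_n^*)^2\asymp\Rn$.

\medskip
\emph{Step 2: the cost of the unknown mean.}
Call a pair $(x,y)$ \emph{near} if $\abs{x-y}\le\kappa\bar\ell$, and
\emph{far} otherwise. Since $\rho(t)\gtrsim t^s$, we can fix
$\kappa\ge1$ so that far pairs satisfy $\rho_{xy}\ge C_1\bar\ell^s$.

Let $Y$ be $\eta$ or $\eta+\tau Z$. Let $\Delta$ be a continuous
centered process, jointly Gaussian with $Y$, with
$\var\Delta(x)\lesssim\ell(x)^{2s}$. Put
$J(x)=\one_{\abs{Y(x)-u}\le\abs{\Delta(x)}}$. The covariance matrix of
$(Y(x),Y(y))$ dominates $S$. By Lemma~\ref{lem:gauss} and \eqref{eq:S},
$\EE[J(x)J(y)]$ is always $\lesssim\bar\ell^s$, and it is
$\lesssim\bar\ell^{2s}/\rho_{xy}$ when $\rho_{xy}\ge C_1\bar\ell^s$. It
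is thus $\lesssim\bar\ell^{2s}/(\rho_{xy}+\bar\ell^s)$ for all pairs. By
symmetry we may assume $\bar\ell=\ell(x)$. Integrating first in $y$,
\begin{equation}\label{eq:near}
\iint_{\rm near}\EE[J(x)J(y)]\,dx\,dy\lesssim\int_\XX R(\ell(x))\,dx\lesssim\Rn .
\end{equation}

Suppose in addition that $\var\Delta\lesssim\varepsilon^2$. For far
pairs, Lemma~\ref{lem:gauss} gives
\[
\EE[J(x)J(y)]\lesssim\frac{\varepsilon(x)\varepsilon(y)}{\rho_{xy}}
\le\frac{\varepsilon(x)}{\rho(\ell(x))^{1/2}}\,
\frac{\varepsilon(y)}{\rho(\ell(y))^{1/2}} .
\]
By Cauchy--Schwarz, \eqref{eq:eps} and \eqref{eq:Rprop}, the integral of
the right side is at most
\[
\Big(\sum_Q\frac{\ell_Q^d\sup_Q\varepsilon}{\rho(\ell_Q)^{1/2}}\Big)^2
\lesssim\sum_Q\frac{\ell_Q^{2d+2s}}{\rho(\ell_Q)}\lesssim\Rn .
\]
Since $\abs{\one_{Y+\Delta\ge u}-\one_{Y\ge u}}\le J$, we obtain
\begin{equation}\label{eq:perturb}
\EE\big(\abs{A_u(Y+\Delta)}-\abs{A_u(Y)}\big)^2\lesssim\Rn
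\qquad\text{if }\var\Delta\lesssim\varepsilon^2 .
\end{equation}
The choice $Y=\eta$, $\Delta=\xi_n-\eta$ gives
$\EE(V_n-\abs{A_u(\eta)})^2\lesssim\Rn$.

\medskip
\emph{Step 3: upper bound for $B$.}
We have $B=\int g\,d\mu$, where
\[
g:=\Phi\Big(\frac{\eta-u}{\tau}\Big)-\one_{\eta\ge u},\qquad
\abs g=\Psi\Big(\frac{\abs{\eta-u}}{\tau}\Big).
\]
With $Y=\eta$ and $\Delta=\tau Z$,
\[
\abs{g(x)g(y)}\le\min(\abs{g(x)},\abs{g(y)})\le\EE[J(x)J(y)\mid\FF_n].
\]
By \eqref{eq:near}, near pairs contribute $O(\Rn)$ to $\EE B^2$.

For the other pairs, consider
\[
F(a,b):=\PR\{\eta(x)+\sqrt a\,Z\ge u,\ \eta(y)+\sqrt b\,Z'\ge u\}.
\]
This function is continuous on $[0,\infty)^2$, and $\EE[g(x)g(y)]$ is
its mixed increment over $[0,\tau(x)^2]\times[0,\tau(y)^2]$. Let
$\phi_{a,b}$ be the normal density with mean $(m(x),m(y))$ and
covariance $S_{a,b}$. The heat equation in each coordinate gives
$\partial_a\partial_bF=\frac14\partial_1\partial_2\phi_{a,b}(u,u)$ for
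$a,b>0$. Moreover,
\[
\abs{\partial_1\partial_2\phi_{a,b}}
\lesssim\lambda_{\min}(S_{a,b})^{-1}(\det S_{a,b})^{-1/2}
\lesssim(\det S+a+b)^{-3/2},
\]
which is integrable in $(a,b)$. Consequently,
\begin{equation}\label{eq:heat}
\EE[g(x)g(y)]=\frac14\int_0^{\tau(x)^2}\!\!\int_0^{\tau(y)^2}
\partial_1\partial_2\phi_{a,b}(u,u)\,db\,da ,
\end{equation}
and, by \eqref{eq:S},
\begin{equation}\label{eq:far}
\abs{\EE[g(x)g(y)]}\lesssim\tau(x)^2\tau(y)^2\rho_{xy}^{-3}
\qquad\text{for far pairs.}
\end{equation}
If $(x,y)\in Q_1\times Q_2$ is far and $(x',y')\in Q_1^*\times Q_2^*$,
then
\[
\tau(x)\lesssim\delta(x')^s,\quad\tau(y)\lesssim\delta(y')^s,\quad
\abs{x'-y'}+\delta(x')+\delta(y')\lesssim\abs{x-y}.
\]
So the right side of \eqref{eq:far} is at most a constant times the
minimum over $Q_1^*\times Q_2^*$ of the integrand of $\Bn$. Summing over
$Q_1,Q_2$ shows that far pairs contribute $O(\Bn)$. With
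\eqref{eq:split} and Steps 1 and 2, this proves
$\EE(V-V_n)^2\lesssim\Rn+\Bn$.

\medskip
\emph{Step 4: lower bound when $m\equiv u$.}
In this case
\[
\partial_1\partial_2\phi_{a,b}(u,u)=\frac{S_{12}}{2\pi(\det S_{a,b})^{3/2}} .
\]
Choose $r_0>0$ such that $k(x,y)\gtrsim1$ for $\abs{x-y}\le r_0$. For
small $h_0$ these pairs have $S_{12}\gtrsim1$, and all other pairs are
far.

When $\abs{x-y}\le r_0$, the integrand in \eqref{eq:heat} is positive.
By Lemma~\ref{lem:cubes}(ii) we may restrict it to
$a\le c\delta(x)^{2s}$ and $b\le c\delta(y)^{2s}$. There
$\det S_{a,b}\lesssim\rho(\abs{x-y}+\delta(x)+\delta(y))^2$, by
\eqref{eq:S} and \eqref{eq:Sab}. So $\EE[g(x)g(y)]$ is at least a
constant times the integrand of $\Bn$. When $\abs{x-y}>r_0$, both that
integrand and $\abs{\EE[g(x)g(y)]}$ are $\lesssim\tau(x)^2\tau(y)^2$.
Hence
\begin{equation}\label{eq:Blow}
\Bn\lesssim\EE B^2+\Big(\int\tau^2d\mu\Big)^2 .
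\end{equation}

To absorb the last term, let
$W=(1,\dots,1)K^{-1}(\xi^{\rm obs}-\EE\xi^{\rm obs})$. Writing $1$ for
the constant function, we have $\var W=\ns{I_n1}^2\le\ns1^2$ and, for
small $h_0$,
\[
\cov(\eta(x),W)=I_n1(x)\ge1-\ns1\tau(x)\ge1/2 .
\]
Regression of $W$ on $\eta(x)$ yields
\[
-\EE[g(x)W]=\frac{I_n1(x)}{\var\eta(x)}\,
\EE\Big[\abs{\eta(x)-u}\,\Psi\Big(\frac{\abs{\eta(x)-u}}{\tau(x)}\Big)\Big]
\gtrsim\tau(x)^2,
\]
because $\tau(x)/2\le\abs{\eta(x)-u}\le\tau(x)$ with probability
$\gtrsim\tau(x)$. Thus
$\int\tau^2d\mu\lesssim\abs{\EE[BW]}\lesssim(\EE B^2)^{1/2}$, and
\eqref{eq:Blow} becomes $\Bn\lesssim\EE B^2$.

By \eqref{eq:split} and Steps 1 and 2,
$\EE B^2\lesssim\EE(V-V_n)^2+\Rn$. Since $V_n$ is $\FF_n$-measurable,
Step~1 also gives $\Rn\lesssim\EE(V-V_n)^2$. This proves the lower bound
for $m\equiv u$.

\medskip
\emph{Step 5: lower bound for any mean.}
The predictor $\xi_n$ does not use $m$, so $(V-V_n)^2$ is a fixed
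functional of the path. Let $M(m)$ be its expectation when the mean is
$m$. The polynomial $2u-m$ is also an admissible mean, and $m-u\in\HH$.
By the Cameron--Martin formula \citep[Section~2.4]{Bog98}, the laws with
means $m$ and $2u-m$ have densities $\exp(\pm U-\ns{m-u}^2/2)$ with
respect to the law with mean $u$, for one and the same random variable
$U$. The product of these densities is constant, so Cauchy--Schwarz
gives
\[
M(u)^2\le e^{\ns{m-u}^2}M(m)\,M(2u-m).
\]
We have $M(u)\gtrsim\Rn+\Bn$ by Step~4 and $M(2u-m)\lesssim\Rn+\Bn$ by
Step~3. Hence $M(m)\gtrsim\Rn+\Bn$.
\end{proof}

The upper bounds use only that the density of $\mu$ is bounded above.
Some condition on $\mu$ is necessary, since for a Dirac mass the error
is that of Proposition~\ref{prop:point}.

The term $\Rn$ measures what the observations leave undetermined. The
term $\Bn$ is the price of thresholding a predictor that fluctuates less
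than the process. This smoothing effect is well known qualitatively in
geostatistics \citep{CD99}, and Theorem~\ref{thm:main} gives its size.

\section{Convergence rates and their acceleration}
\label{sec:rates}

\subsection{Best rate of the plug-in estimator}

Put $t_n=n^{-1/d}$ and
\[
T(t):=\begin{cases}
t^{4s}L(t),&(d,s)=(1,\frac13)\text{ or }(2,\frac23),\\
t^{4s}+R(t),&\text{otherwise.}
\end{cases}
\]
In this section designs are arbitrary. Estimators based on $\xi_n$ are
set to zero if the Kriging system is singular.

\begin{thm}\label{thm:rates}
Assume (A1) and (A2). Every design of $n$ points satisfies
\[
T(t_n)\lesssim\EE(V-V_n)^2\lesssim T(h_n),\qquad
\EE(V-V_n^*)^2\gtrsim R(t_n).
\]
In particular $\EE(V-V_n)^2\asymp T(t_n)$ when $h_n=O(n^{-1/d})$. The
same order holds, on average over the design, when the $x_i$ are drawn
from $\mu$ independently of each other and of $\xi$.
\end{thm}

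\begin{proof}
Suppose first that $\delta(x_0)>h_0$ for some $x_0$. The upper bound is
then trivial. Add points outside the ball of radius $h_0/4$ about $x_0$
until the fill distance is at most $h_0$. This does not increase
$\EE(V-V_n^*)^2$, and Theorem~\ref{thm:main} shows that the new error is
$\gtrsim1$. Both lower bounds follow. From now on, $h_n\le h_0$.

By symmetry and
$2\delta(x)^{2s}\delta(y)^{2s}\le\delta(x)^{4s}+\delta(y)^{4s}$,
\[
\Bn\lesssim\int_\XX\delta(x)^{4s}\Lambda(\delta(x))\,dx,\qquad
\Lambda(t):=\int_0^{\sqrt d}\frac{r^{d-1}\,dr}{\rho(r+t)^3}.
\]
If $d>3\min(s,1)$ or $(d,s)=(3,1)$, then $\Lambda$ is bounded. If
$d<3\min(s,1)$, then $\Lambda(t)\lesssim t^d/\rho(t)^3$, so
$t^{4s}\Lambda(t)\lesssim R(t)$ by \eqref{eq:Rprop}. In the remaining
cases $\Lambda\lesssim L$. These are the two exceptional pairs and the
case $d=3$, $s>1$, in which $t^{4s}L(t)\lesssim R(t)$. Thus, always,
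\begin{equation}\label{eq:intT}
\Rn+\Bn\lesssim\int_\XX T(\delta(x))\,dx\le T(h_n).
\end{equation}

For small $c$, the set $E=\{\delta\ge ct_n\}$ has Lebesgue measure at
least $1/2$. Hence $\Rn\gtrsim R(t_n)$ and $\Bn\gtrsim t_n^{4s}$. It
remains to find the logarithm when $d=3s$ and $s<1$. For $x,y\in E$, put
$t=\min(\delta(x),\delta(y))$. Since $\delta$ is $1$-Lipschitz, the
integrand of $\Bn$ is at least a constant times
\[
\frac{t^{4s}}{(\abs{x-y}+t)^{3s}}
\gtrsim\frac{t_n^{4s}}{(\abs{x-y}+t_n)^{d}}
\gtrsim t_n^{4s}\int_{t_n}^1\one_{\abs{x-y}\le r}\,\frac{dr}{r^{d+1}} .
\]
Cut $\XX$ into $O(r^{-d})$ cubes of diameter at most $r$. By
Cauchy--Schwarz, the pairs of $E^2$ at distance at most $r$ have measure
$\gtrsim r^d$. Therefore $\Bn\gtrsim t_n^{4s}\log(1/t_n)$.

For random points, $\PR\{\delta(x)>at_n\}\le e^{-ca^d}$, and a finite
covering of $\XX$ gives $\PR\{h_n>h_0\}\le Ce^{-cn}$. Since
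$T(at)\le a^{4s+d}T(t)$ for $a\ge1$, we get
$\EE T(\delta(x))\lesssim T(t_n)$. Use the first inequality of
\eqref{eq:intT} when $h_n\le h_0$, and $\abs{V-V_n}\le1$ otherwise.
\end{proof}

By \eqref{eq:R}, $R(t_n)=o(1/n)$ in all cases. So $T(t_n)=o(1/n)$ if and
only if $4s>d$, that is,
\[
\nu>3d/4 .
\]
At $\nu=3d/4$ the best plug-in rate equals the Monte Carlo rate. For
$d/2<\nu<3d/4$, the plug-in estimator is slower than Monte Carlo by a
power of $n$ on every design. The exceptional value $s=1/3$ in dimension
one is also the known threshold for the existence in $L^2$ of the space
derivative of fractional Brownian local time \citep[see][]{JNP21}.

\subsection{A correction of optimal order}

The smoothing effect can be undone with the Kriging variance. Consider
\[
\widetilde V_n:=\int_\XX\Phi\Big(\frac{\xi_n(x)-u}{\sigma_n(x)}\Big)\,d\mu(x).
\]
This estimator is standard \citep[Section~2.4]{Bec12}. Unlike $V_n^*$,
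it does not require the mean.

\begin{thm}\label{thm:corrected}
Assume (A1) and (A2). For every design with $h_n\le h_0$,
\[
\EE(V-\widetilde V_n)^2\asymp\EE(V-V_n^*)^2\asymp\Rn .
\]
If $h_n=O(n^{-1/d})$, or if the design is random as in
Theorem~\ref{thm:rates}, the mean square error of $\widetilde V_n$ is of
order $R(n^{-1/d})=o(1/n)$. No estimator based on $n$ points chosen
independently of $\xi$ has a smaller order.
\end{thm}

\begin{proof}
Take $Y=\eta+\tau Z$ and $\Delta=\xi_n-\eta+(\sigma_n-\tau)Z$. Then
\[
V_n^*=\EE\big[\abs{A_u(Y)}\mid\FF_n\big],\qquad
\widetilde V_n=\EE\big[\abs{A_u(Y+\Delta)}\mid\FF_n\big].
\]
Since $0\le\sigma_n-\tau\le\varepsilon$, we have
$\var\Delta\le2\varepsilon^2$. Jensen's inequality and
\eqref{eq:perturb} give $\EE(\widetilde V_n-V_n^*)^2\lesssim\Rn$, and
the first claim follows from Theorem~\ref{thm:main}. The upper rates
follow from $\Rn\le R(h_n)$ and from the last paragraph of the previous
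proof, with $R$ in place of $T$. The lower bound is in
Theorem~\ref{thm:rates}.
\end{proof}

\section{Example}
\label{sec:example}

Take a Mat\'ern covariance, whose usual smoothness parameter is our $s$,
and a lattice design. The table lists exponents $a$ for a mean square
error $n^{-a}$. Monte Carlo has $a=1$. The third column is the upper
bound of \citet{VP06} without its logarithm, and the last two columns
are exact.

\begin{center}
\begin{tabular}{ccccc}
\hline
$s$&$d$&earlier bound&$V_n$&$\widetilde V_n$\\
\hline
$1/2$&$1$&$1/2$&$3/2$&$3/2$\\
$1/2$&$2$&$1/4$&$1$&$5/4$\\
$1/2$&$3$&$1/6$&$2/3$&$7/6$\\
$5/2$&$2$&$5/4$&$3$&$3$\\
$5/2$&$8$&$5/16$&$5/4$&$3/2$\\
$5/2$&$20$&$1/8$&$1/2$&$6/5$\\
\hline
\end{tabular}
\end{center}

The first row agrees with the Brownian rate of \citet{NO11}. For
$s=5/2$, the earlier bound guarantees a gain over Monte Carlo only for
$d\le2$. In fact $V_n$ has the optimal order exactly for $d\le6$, and
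beats Monte Carlo exactly for $d\le9$. The estimator $\widetilde V_n$
has a better rate than Monte Carlo in every dimension.

\section{Appendix: cubes adapted to the design}

We prove Lemma~\ref{lem:cubes}. Inequality \eqref{eq:zeros} below is a
standard bound for functions with scattered zeros \citep{NWW05}. Its use
at a variable scale, with bump functions in the gaps of the design,
follows \citet{KS24}. The passage to kernels is modeled on
Dirichlet--Neumann bracketing in spectral theory.

Write $\nu=j+\theta$ with $j$ an integer and $0\le\theta<1$. For a cube
$Q$, define $\abs f_Q^2$ as
\[
\sum_{\abs\alpha=j}\int_Q(\partial^\alpha f)^2\ \text{ if }\theta=0,\qquad
\sum_{\abs\alpha=j}\iint_{Q^2}
\frac{(\partial^\alpha f(x)-\partial^\alpha f(y))^2}{\abs{x-y}^{d+2\theta}}\,dx\,dy
\ \text{ if }\theta>0 .
\]
Then $\ns f^2\asymp\int_\XX f^2+\abs f_\XX^2$, and $H^\nu(\XX)$ embeds in
a H\"older space. The Bramble--Hilbert lemma, valid also for fractional
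orders \citep{DS80}, states that each $f\in H^\nu(\XX)$ is within
$C\abs f_\XX$ in $H^\nu(\XX)$ of a polynomial of degree less than $\nu$.
By scaling, for $f\in H^\nu(Q)$ there is such a polynomial $f_0$ with
$\sup_Q\abs{f-f_0}\lesssim\ell_Q^s\abs f_Q$.

Fix an integer $N\ge2$ such that every polynomial $f_0$ of degree less
than $\nu$ oscillates by at most $\frac12\sup_\XX\abs{f_0}$ on each
subcube of $\XX$ of side $1/N$. Call a closed cube \emph{$i$-filled} if,
when it is cut into $i^d$ equal closed subcubes, each of them contains a
design point. If $Q$ is $N$-filled, then $\sup_Q\abs{f_0}$ is at most
twice the maximum of $\abs{f_0}$ over the design points in $Q$. For
$f\in H^\nu(Q)$ vanishing at these points, it follows that
\begin{equation}\label{eq:zeros}
\sup_Q\abs f\le3\sup_Q\abs{f-f_0}\lesssim\ell_Q^s\abs f_Q .
\end{equation}

If $h_n\le1/(2N)$, then $\XX$ is $N$-filled. Starting from $\XX$, split
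every $2N$-filled cube into $2^d$ equal cubes, which are again
$N$-filled. The procedure stops, because the design is finite and a
$2N$-filled cube contains two distinct design points. Each final cube
$Q$ is $N$-filled and has a subcube of side $\ell_Q/(2N)$ free of design
points. Let $Q^*$ be concentric with that subcube, with half its side.
This gives (i).

Since $\sum_Q\abs f_Q^2\le\abs f_\XX^2\lesssim\ns f^2$, inequality
\eqref{eq:zeros} gives the first part of (ii). For a finitely supported
signed measure $\lambda$, the reproducing property gives
\begin{equation}\label{eq:dual}
k_n(\lambda,\lambda):=\iint k_n\,d\lambda\,d\lambda
=\sup\{\lambda(f)^2:f\in\HH_0,\ \ns f\le1\}.
\end{equation}
For a Dirac mass this yields $\tau\lesssim\ell_Q^s$ on $Q$. For the
lower bound on $\tau(x)$, test with
$f=\delta(x)^s\psi((\cdot-x)/\delta(x))$, where $\psi$ is smooth,
supported in the open unit ball, and $\psi(0)=1$. This function is in
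$\HH_0$, and its norm is bounded by scaling.

By \eqref{eq:zeros}, $\abs\cdot_Q$ is a Hilbert norm on the functions of
$H^\nu(Q)$ that vanish at the design points in $Q$. Let $k_Q$ be the
reproducing kernel of this space, extended by zero. It is continuous on
$Q\times Q$ by the H\"older embedding, and
$\abs{k_Q}\lesssim\ell_Q^{2s}$ by \eqref{eq:zeros}. If $\lambda$ charges
no face and $f\in\HH_0$, then
\[
\abs{\lambda(f)}\le\sum_Qk_Q(\lambda,\lambda)^{1/2}\abs f_Q
\lesssim\Big(\sum_Qk_Q(\lambda,\lambda)\Big)^{1/2}\ns f .
\]
With \eqref{eq:dual}, this proves (iii).

Let $\psi_Q$ be $\ell_Q^s$ times a translated and dilated copy of a
fixed smooth function with values in $[0,1]$, the copy being equal to
$1$ on $Q^*$ and supported inside the empty subcube. Then
$\psi_Q\in\HH_0$, its $L^2$ norm is at most $1$, and its seminorm over
$\RR^d$ does not depend on $Q$. The supports are disjoint, so for given
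$x,y$ at most two of the differences
$\partial^\alpha\psi_Q(x)-\partial^\alpha\psi_Q(y)$ are nonzero. Hence
$\ns{\sum_Qa_Q\psi_Q}^2\lesssim\sum_Qa_Q^2$. Taking
$a_Q=\lambda(\psi_Q)$ in \eqref{eq:dual} gives
$k_n(\lambda,\lambda)\gtrsim\sum_Q\lambda(\psi_Q)^2$, which is (iv).

Finally, keep one design point in each of the $N^d$ subcubes of every
$Q$. All cubes remain $N$-filled, and this is the only property of them
used for (ii) and (iii). This proves (v).\qed

\end{document}
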